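# Topology of the solution sets in the Stampacchia and Minty cases of generalized weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized weak vector variational inequality of Zhu, Li and Teo contains a Stampacchia problem and a Minty problem as special cases. We ask which sets solve these problems when the operator is merely continuous and the constraint set is compact and convex. A pair of nonempty compact polyhedra $X\subset Y$ is homeomorphic to the pair of Minty and Stampacchia solution sets of one operator, for some number of variables and criteria, if and only if the inclusion $X\to Y$ is stably null-homotopic. A nonempty finite-dimensional compact metric space is a common solution set of the two problems if and only if it is acyclic. We then impose, at every Minty solution, the hypothesis used by Zhu, Li and Teo for their no-gap optimality conditions. With $m\ge2$ criteria, the Minty solution set then has dimension at most $m-1$, and every nonempty compact subset of $\mathbb R^{m-1}$ occurs. Up to homeomorphism, no other nonempty set occurs if $m=2$, and no other $d$-dimensional polyhedron occurs if $m=3$ or $2m\ge 3d+5$.

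**Keywords** Generalized weak vector variational inequality · Minty solution · Stable homotopy · Deleted product

**Mathematics Subject Classification** 49J40 · 90C29 · 55P25 · 57Q35

## 1 Introduction

Vector variational inequalities go back to Giannessi [4], who also studied their Minty form [5]. The weak Stampacchia solution set is known to be connected for strongly monotone operators [8] and for monotone operators on bounded sets [17]. It is also connected for monotone problems with a bounded solution set [7,18], and, under suitable hypotheses, when all scalarizations are pseudomonotone [2,19]. These results rest on scalarization, and their assumptions make the Stampacchia and Minty solution sets equal. Without monotonicity, the basic fact is only that every Minty solution is a Stampacchia solution.

Building on the work of Meng and Li [10], Zhu, Li and Teo [20] put both problems in one model. Let $K\subset\mathbb R^n$, let $C\subset\mathbb R^m$ be an ordering cone, and let $F(x,z)$ be a linear map from $\mathbb R^n$ to $\mathbb R^m$. Their generalized weak vector variational inequality (GWVVI) asks for $x\in K$ with
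$$F(x,z)(x-z)\notin \operatorname{int}C,\quad\forall z\in K .$$
We write $\operatorname{Sol}(F)$ for its solution set. A single operator $Q$ gives two cases, which are exchanged by the transposition $F^{\top}(x,z):=F(z,x)$.

**Case (∗)** If $F(x,z)=Q(x)$, we get the Stampacchia problem, with solution set $S(Q)$.

**Case (∗∗)** If $F(x,z)=Q(z)$, we get the Minty problem, with solution set $M(Q)$.

The no-gap optimality conditions of [20, Theorems 4.4, 4.5 and Remark 4.3] use the hypothesis $\Omega(\hat x,0)=\{\hat x\}$, where
$$\Omega(\hat x,0):=\{z\in K\mid F(\hat x,z)(\hat x-z)=0\}.$$

For a general $F$, neither transposition nor this hypothesis restricts the solution sets (Examples 3.1 and 4.1). This suggests two questions which, to our knowledge, have not been asked. Which pairs $M(Q)\subset S(Q)$ can occur? Which sets $M(Q)$ can occur if the hypothesis holds at every Minty solution? We study them for $K$ compact and convex, $Q$ continuous and $M(Q)$ nonempty.

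The first question has an exact answer when $n$ and $m$ are free. For polyhedra, the only constraint is that some iterated suspension of the inclusion be null-homotopic. In particular, all Minty solutions lie in one connected component of $S(Q)$, with no monotonicity at all. The constraint is stronger than triviality in cohomology, and weaker than contractibility of $M(Q)$ within $S(Q)$. The second question leads to the classical deleted product test for embeddings in $\mathbb R^{m-1}$. For instance, a finite graph occurs with three criteria exactly when it is planar.

Section 2 collects the topological tools. Section 3 answers the first question. Section 4 treats the second, and answers it in the ranges given in the abstract.

## 2 Notations and preliminaries

From now on, $K\subset\mathbb R^n$ is nonempty, compact and convex, and $P$ is the Euclidean projection onto $K$. The cone $C\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior. We call $m$ the number of criteria. The maps $Q$ and $F$ are continuous, with values in the space $\mathbb B$ of linear maps from $\mathbb R^n$ to $\mathbb R^m$. All solution sets are then compact.

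Some linear functional is positive on $C\setminus\{0\}$. We can therefore choose coordinates $\mathbb R^m=\mathbb R^{m-1}\times\mathbb R$ in which
$$c:=(0,1)\in\operatorname{int}C,\qquad C\subset\{(a,s)\mid \|a\|\le s\}. \tag{1}$$

We write $\mathbb S^k$ for the unit sphere of $\mathbb R^{k+1}$, and $\overline{\mathbb R}{}^n$ for the sphere $\mathbb R^n\cup\{\infty\}$. The symbol $\check H^j$ denotes reduced Čech cohomology, $H_j$ denotes singular homology, and $\dim$ denotes covering dimension. Coefficients are integers.

**Definition 2.1**

(i) A map is *stably null-homotopic* if one of its iterated suspensions is homotopic to a constant.

(ii) A nonempty compact space $X$ is *acyclic* if $\check H^j(X)=0$ for all $j$.

(iii) The *deleted product* of $X$ is $\widetilde X:=\{(x,y)\in X\times X\mid x\ne y\}$. A continuous map $\beta:\widetilde X\to\mathbb S^k$ is *odd* if $\beta(y,x)=-\beta(x,y)$.

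The next two propositions are known.

**Proposition 2.1** *Let $A\subset B$ be nonempty proper compact subsets of $\mathbb S^k$.*

(i) (Alexander duality [14]) *The group $\check H^j(A)$ is isomorphic to the reduced homology of $\mathbb S^k\setminus A$ in degree $k-1-j$, naturally with respect to inclusions.*

(ii) (Spanier and Whitehead [15]) *If $A$ and $B$ are subpolyhedra, then the inclusion $A\to B$ is stably null-homotopic if and only if the inclusion $\mathbb S^k\setminus B\to\mathbb S^k\setminus A$ is.*

(iii) (Alexandroff [1], in dual form) *Let $X\subset\mathbb R^n$ be compact and $1\le m\le n$. If $H_i(U,U\setminus X)=0$ for all open $U\subset\mathbb R^n$ and all $i\le n-m$, then $\dim X\le m-1$.*

**Proposition 2.2** *Let $X$ be a compact metric space with an odd map $\widetilde X\to\mathbb S^{k-1}$. Then $X$ embeds in $\mathbb R^k$ in each of the following cases:*

(i) $k=1$ [11];

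(ii) *$k=2$ and $X$ is connected and locally connected* [13];

(iii) *$X$ is a polyhedron and $2k\ge3\dim X+3$* [16].

In case (i), the odd map selects one point from each pair, continuously. By [11], $X$ is then orderable, and a compact metrizable ordered space embeds in $\mathbb R$.

We also need two elementary facts.

**Proposition 2.3** *Let $A\subset B$ be nonempty proper compact subsets of $\mathbb S^k$, and regard $\mathbb S^k$ as the equator of $\mathbb S^{k+1}$. Up to homotopy equivalence, the inclusion $\mathbb S^{k+1}\setminus B\to\mathbb S^{k+1}\setminus A$ is the suspension of $\mathbb S^k\setminus B\to\mathbb S^k\setminus A$. In particular, $\mathbb S^{k+1}\setminus A$ is connected.*

*Proof* Remove from $\mathbb S^{k+1}$ the closed meridian arcs joining $A$ to one pole. The remaining open set contracts along meridians to the other pole. The two open sets obtained in this way cover $\mathbb S^{k+1}\setminus A$, and their intersection is $(\mathbb S^k\setminus A)\times(-1,1)$. So their union is a homotopy pushout equivalent to the suspension of $\mathbb S^k\setminus A$. The construction is compatible with the inclusion $A\subset B$. □

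**Proposition 2.4** *If $Q(x)=F(x,x)$ for all $x\in K$, then $\operatorname{Sol}(F)\subset S(Q)$. In particular, $M(Q)\subset S(Q)$ for every $Q$.*

*Proof* Suppose that $Q(x)(x-z)\in\operatorname{int}C$, and put $z_t=x+t(z-x)$. For small $t>0$, continuity gives $F(x,z_t)(x-z_t)=tF(x,z_t)(x-z)\in\operatorname{int}C$. □

## 3 Relative position of the Minty and Stampacchia solution sets

We begin with the necessary condition. Its proof builds a vector field by a partition of unity and a projection, as in degree arguments for variational inequalities [3]. The rays of this field avoid all Minty solutions at once.

**Theorem 3.1** *Let $M:=M(Q)$ be nonempty and $S:=S(Q)$. Then:*

(a) *The inclusion $\overline{\mathbb R}{}^n\setminus S\to\overline{\mathbb R}{}^n\setminus M$ is null-homotopic.*

(b) *The inclusion $M\to U$ is stably null-homotopic for every open set $U\supset S$.*

(c) *The restriction $\check H^j(S)\to\check H^j(M)$ is zero for every $j$. In particular, $M$ lies in one connected component of $S$.*

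*Proof* (a) For each $p\in K\setminus S$ there is $y\in K$ with $Q(p)(p-y)\in\operatorname{int}C$. This condition is open in $p$ and convex in $y$. A partition of unity therefore gives a continuous map $y:K\setminus S\to K$ with $Q(p)(p-y(p))\in\operatorname{int}C$.

Put $v(p):=\operatorname{dist}(p,S)\,(p-y(p))$ on $K\setminus S$, and $v:=0$ on $S$. Then $v$ is continuous on $K$. Define
$$w(z):=z-Pz+v(Pz),\qquad z\in\mathbb R^n .$$
We claim that
$$w(z)\ne0\quad\text{and}\quad z+tw(z)\notin M,\qquad \forall z\in\mathbb R^n\setminus S,\ \forall t\ge0. \tag{2}$$

If $z\in K\setminus S$, then $Q(z)w(z)\in\operatorname{int}C$. So $w(z)\ne0$, and $z$ witnesses that $z+tw(z)\notin M$ for $t>0$. The case $t=0$ follows from Proposition 2.4.

If $z\notin K$, put $\nu:=z-Pz$. Then $\langle\nu,Pz-x\rangle\ge0$ for all $x\in K$, and hence $\langle\nu,v(Pz)\rangle\ge0$. It follows that
$$\langle \nu,w(z)\rangle\ge\|\nu\|^2,\qquad \langle\nu,z+tw(z)-x\rangle\ge\|\nu\|^2,\quad\forall x\in K .$$
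Thus $w(z)\ne0$ and
$$\operatorname{dist}(z+tw(z),K)\ge\operatorname{dist}(z,K). \tag{3}$$
This proves (2).

Set $\Theta(z,t):=z+tw(z)$, and $\Theta(z,t):=\infty$ if $z=\infty$ or $t=\infty$. By (2) and (3), $\Theta$ is a continuous map from $(\overline{\mathbb R}{}^n\setminus S)\times[0,\infty]$ to $\overline{\mathbb R}{}^n\setminus M$. It joins the inclusion to a constant.

(b) Choose a compact polyhedron $R\subset U$ with $S\subset\operatorname{int}R$. The set
$$T:=\Theta\big((\overline{\mathbb R}{}^n\setminus\operatorname{int}R)\times[0,\infty]\big)$$
is compact and misses $M$. So there is a compact polyhedron $R'$ with $M\subset R'\subset R\setminus T$. Now $\Theta$ shows that $\overline{\mathbb R}{}^n\setminus R\to\overline{\mathbb R}{}^n\setminus R'$ is null-homotopic. By Proposition 2.1(ii), $R'\to R$ is stably null-homotopic. The inclusion $M\to U$ factors through it.

(c) The first assertion follows from (a) and Proposition 2.1(i). For $j=0$, it says that every locally constant integer-valued function on $S$ is constant on $M$. Since $S$ is compact, $M$ lies in one component. □

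We turn to the converse. The idea is to place both sets on a sphere, so that a null-homotopy becomes a field of rays inside the ball.

**Theorem 3.2** *Let $n\ge2$, $m\ge n+1$, and let $K$ contain the closed unit ball of $\mathbb R^n$. Let $A\subset B$ be nonempty proper compact subsets of $\mathbb S^{n-1}$. Suppose that $\mathbb S^{n-1}\setminus A$ is connected and that the inclusion $\mathbb S^{n-1}\setminus B\to\mathbb S^{n-1}\setminus A$ is null-homotopic. Then there is a $C^\infty$ map $Q:\mathbb R^n\to\mathbb B$ with $M(Q)=A$ and $S(Q)=B$.*

*Proof* *Step 1: a field of rays.* Let $\Theta:(\mathbb S^{n-1}\setminus B)\times[0,1]\to\mathbb S^{n-1}\setminus A$ be continuous, with $\Theta(u,0)=u$ and $\Theta(u,1)=b$ for a fixed point $b$. The set $\mathbb S^{n-1}\setminus A$ is path connected. It is also a countable union of closed caps, each a continuous image of an interval. Hence there is a continuous surjection
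$$\gamma:[0,\infty)\to\mathbb S^{n-1}\setminus A,\qquad \gamma(0)=b.$$

Put $d(u):=\operatorname{dist}(u,B)/8\le1/4$ for $u\in\mathbb S^{n-1}$. For $z=(1-t)u$ with $0<t<1$, define
$$
\phi(z):=\begin{cases}
u, & t\le d(u),\\
\Theta\big(u,\ t/d(u)-1\big), & d(u)\le t\le 2d(u),\\
\gamma\big((1-t)(t-2d(u))/t^2\big), & t\ge 2d(u),
\end{cases}
$$
and put $\phi(0):=b$. The first two cases arise only if $u\notin B$. The formulas agree on the overlaps, and the third tends to $b$ as $t\to1$. So $\phi$ is a continuous map from the open unit ball to $\mathbb S^{n-1}\setminus A$. It is onto, because $\phi((1-t)u)=\gamma((1-t)/t)$ for $u\in B$, and $\phi(0)=\gamma(0)$.

On $V:=\mathbb R^n\setminus B$, define
$$w(z):=\frac{\phi(z)-z}{\|\phi(z)-z\|}\quad\text{if }\|z\|<1,\qquad w(z):=\frac z{\|z\|}\quad\text{if }\|z\|\ge1 .$$
Near each point of $\mathbb S^{n-1}\setminus B$, both formulas give $z/\|z\|$. Thus $w$ is continuous on $V$.

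The closed ray $z+\mathbb R_+w(z)$ meets $\mathbb S^{n-1}$ only at $\phi(z)$ if $\|z\|<1$, and at most at $z$ otherwise. So it misses $A$. Its distance from $A$ is
$$\delta(z)=\min_{x\in A}\big\|x-z-\max\{0,\langle w(z),x-z\rangle\}\,w(z)\big\|,$$
which is positive and continuous on $V$.

*Step 2: the operator.* Regard $\mathbb R^n$ as a subspace of $\mathbb R^{m-1}$. For $z\in V$ and $h\in\mathbb R^n$, put
$$Q_0(z)h:=\left(\frac{2(1+\|z\|)}{\delta(z)}\big(h-\langle w(z),h\rangle w(z)\big),\ \langle w(z),h\rangle\right).$$
Then $Q_0(z)w(z)=c$. Suppose that $Q_0(z)(x-z)\in C$ for some $x\in A$. By (1), we have $0\le\langle w(z),x-z\rangle\le1+\|z\|$, and $x$ is within $\delta(z)/2$ of the ray. This is impossible. Hence the graph of $Q_0$ lies in
$$\mathcal O:=\{(z,L)\in V\times\mathbb B\mid Lw(z)\in\operatorname{int}C,\ \ L(x-z)\notin C\ \ \forall x\in A\}.$$
This set is open, because $A$ is compact and $C$ is closed. By Whitney approximation, it contains the graph of a $C^\infty$ map $Q_1:V\to\mathbb B$.

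Let $(\rho_j)$ be a smooth, locally finite partition of unity on $V$ with compact supports. Extend each $\rho_jQ_1$ by zero, and choose $\varepsilon_j>0$ with $\varepsilon_j\|\rho_jQ_1\|_{C^j}\le2^{-j}$. Then $Q:=\sum_j\varepsilon_j\rho_jQ_1$ is $C^\infty$ on $\mathbb R^n$ and vanishes on $B$. On $V$ it is a positive multiple of $Q_1$, so its graph over $V$ lies in $\mathcal O$.

*Step 3: the solution sets.* Since $Q=0$ on $B$, we have $B\subset S(Q)$. Let $z\in K\setminus B$. For small $\varepsilon>0$, the point $y:=z-\varepsilon w(z)$ lies in the unit ball or on the segment $[0,z]$, and hence in $K$. As $Q(z)(z-y)\in\operatorname{int}C$, we get $z\notin S(Q)$. Thus $S(Q)=B$.

For $x\in A$ and $z\in K$, the vector $Q(z)(x-z)$ is either zero or outside $C$. So $A\subset M(Q)\subset B$. Finally, each $x\in B\setminus A$ equals $\phi(z)$ for some $z$ with $\|z\|<1$. Then $x-z$ is a positive multiple of $w(z)$, so $Q(z)(x-z)\in\operatorname{int}C$. Thus $M(Q)=A$. □

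Call a pair $X\subset Y$ of nonempty compact metric spaces *realizable* if, for some $n$, $m$, $K$, $C$ and $Q$, a homeomorphism from $Y$ onto $S(Q)$ carries $X$ onto $M(Q)$.

**Theorem 3.3** *Let $X\subset Y$ be nonempty compact metric spaces.*

(a) *The pair is realizable if and only if $Y$ has an embedding as a proper subset of some $\mathbb S^k$ for which $\mathbb S^k\setminus Y\to\mathbb S^k\setminus X$ is null-homotopic.*

(b) *If $Y$ is a polyhedron and $X$ is a subpolyhedron, the pair is realizable if and only if the inclusion $X\to Y$ is stably null-homotopic.*

(c) *If $X=Y$, the pair is realizable if and only if $X$ is finite-dimensional and acyclic.*

*A realizable pair can be realized in every sufficiently large dimension $n$, on the unit ball, for any $m>n$ and any $C$, by a $C^\infty$ operator.*

*Proof* (a) Necessity is Theorem 3.1(a). Conversely, by Proposition 2.3, the hypotheses of Theorem 3.2 hold in $\mathbb S^{n-1}$ for every $n\ge k+2$. This also proves the last assertion of the theorem.

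(b) If $S(Q)$ is homeomorphic to a polyhedron, it is a retract of an open neighborhood $U$. Composing $M(Q)\to U$ with the retraction and using Theorem 3.1(b), we obtain necessity.

Conversely, embed $Y$ as a proper subpolyhedron of a sphere. By Proposition 2.1(ii), the inclusion of the complements is stably null-homotopic. By Proposition 2.3, it becomes null-homotopic in a sphere of larger dimension. Now apply (a).

(c) If $M(Q)=S(Q)$, then the identity of $\check H^j(S(Q))$ is zero by Theorem 3.1(c). Also $\dim S(Q)\le n$.

Conversely, embed $X$ as a proper subset of some $\mathbb S^k$. By Proposition 2.1(i), $\mathbb S^k\setminus X$ has the homology of a point. By Proposition 2.3, the manifold $\mathbb S^{k+1}\setminus X$ is simply connected and has the homology of a point. It is therefore contractible, and (a) applies. □

The same constraint holds for a class of two-variable problems containing Case (∗).

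**Corollary 3.1** *Suppose that $z\mapsto F(x,z)(x-z)$ is $C$-concave on $K$ for each $x\in K$, and that $\operatorname{Sol}(F^\top)\ne\emptyset$. Then $\operatorname{Sol}(F^\top)\subset\operatorname{Sol}(F)$, and the conclusions of Theorem 3.1 hold with $M=\operatorname{Sol}(F^\top)$ and $S=\operatorname{Sol}(F)$.*

*Proof* Put $Q(x):=F(x,x)$ and $z_t:=x+t(z-x)$. For $0<t\le1$, concavity gives $F(x,z_t)(x-z)\in F(x,z)(x-z)+C$. Letting $t\downarrow0$, we get
$$Q(x)(x-z)\in F(x,z)(x-z)+C .$$
With Proposition 2.4, this gives $\operatorname{Sol}(F)=S(Q)$. Exchanging $x$ and $z$ gives $F(z,x)(x-z)\in Q(z)(x-z)+C$, whence $\operatorname{Sol}(F^\top)\subset M(Q)$. The inclusions in question thus factor through those of Theorem 3.1. □

*Remark 3.1* Under the monotonicity assumptions recalled in Sect. 1, we have $M(Q)=S(Q)$. For compact $K$ and continuous $Q$, Theorem 3.1(c) therefore contains the corresponding connectedness results. The theorem does not extend to the local optimal solutions introduced in [20]. For $K=[-1,1]$, $C=\mathbb R_+$ and $Q(x)=-x$, both $1$ and $-1$ are local optimal solutions in Case (∗∗), while $S(Q)=\{-1,0,1\}$.

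The first example below shows that the constraint disappears for a general $F$. The other two show that Theorem 3.3 cannot be restated in terms of cohomology alone or of contractibility.

*Example 3.1* Let $X\subset Y\subset K$ be any nonempty compact sets. Choose smooth functions $g_X,g_Y\ge0$ with zero sets $X$ and $Y$, and put
$$F(x,z)h:=\big(g_Y(x)-g_X(z)\big)\langle x-z,h\rangle\,c .$$
Then
$$F(x,z)(x-z)=\big(g_Y(x)-g_X(z)\big)\|x-z\|^2c,$$
$$F^\top(x,z)(x-z)=\big(g_X(x)-g_Y(z)\big)\|x-z\|^2c .$$
Testing with a point $z\in X$ shows that $\operatorname{Sol}(F)=Y$ and $\operatorname{Sol}(F^\top)=X$.

*Example 3.2* Let $Y_r$ be the simplicial mapping cylinder of a map $\mathbb S^3\to\mathbb S^2$ of Hopf invariant $r$, and let $X\subset Y_r$ be its end $\mathbb S^3$. The restriction in reduced cohomology is zero for every $r$. The stabilization of $\pi_3(\mathbb S^2)=\mathbb Z$ is reduction modulo $2$ [6, Sect. 4.2]. By Theorem 3.3(b), the pair is realizable exactly when $r$ is even. For $r=2$, the Minty solution set cannot be contracted within the Stampacchia solution set.

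*Example 3.3* Let $X$ be the two-dimensional complex of the presentation $\langle a,b\mid a^5=b^3=(ab)^2\rangle$. It is acyclic, and its fundamental group has order $120$. As in Newman's construction [12], embed $X$ piecewise linearly in $\mathbb S^5$. The complement is simply connected by general position and has the homology of a point, so it is contractible. Theorem 3.2 gives a smooth problem with six variables and seven criteria for which $M(Q)=S(Q)$ is not simply connected.

## 4 Minty solution sets under the no-gap hypothesis

In Case (∗∗), requiring $\Omega(\hat x,0)=\{\hat x\}$ at every solution means that
$$Q(z)(x-z)\ne0,\qquad\forall x\in M(Q),\ \forall z\in K\setminus\{x\}. \tag{$\Omega$}$$
Together with the Minty inequality, this gives
$$Q(z)(x-z)\notin\mathbb R_+c,\qquad\forall x\in M(Q),\ \forall z\in K\setminus\{x\}. \tag{4}$$

**Theorem 4.1** *Suppose that $(\Omega)$ holds and that $M:=M(Q)$ is nonempty. Then:*

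(a) *If $m\ge2$, there is an odd map $\widetilde M\to\mathbb S^{m-2}$. If $m=1$, then $M$ is a single point.*

(b) $\dim M\le m-1$.

*Proof* (a) Let $\pi:\mathbb R^m\to\mathbb R^{m-1}$ be the projection with kernel $\mathbb Rc$. For $(x,y)\in\widetilde M$, put $z:=(x+y)/2\in K$ and
$$\beta(x,y):=\pi Q(z)(x-y).$$
The map $\beta$ is continuous, and $\beta(y,x)=-\beta(x,y)$. Suppose that $\beta(x,y)=0$. Then $Q(z)(x-z)=\tau c$ and $Q(z)(y-z)=-\tau c$ for some $\tau\in\mathbb R$. One of these vectors lies in $\mathbb R_+c$, contrary to (4). So $\beta$ has no zero. For $m=1$ this forces $\widetilde M=\emptyset$, and for $m\ge2$ the map $\beta/\|\beta\|$ is odd.

(b) We may assume that $n\ge m$. Let $Z$ be a compact polyhedron with $\dim Z\le n-m$, let $f:Z\to\mathbb R^n$ be continuous, and let $\varepsilon>0$. We show that $f$ can be moved off $M$ by a displacement of length $\varepsilon$.

Consider the compact set $E:=\{(x,z)\in M\times\mathbb R^n\mid\|x-z\|=\varepsilon\}$ and the operators
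$$Q_\lambda(z)h:=Q(Pz)h+\lambda\langle z-Pz,h\rangle c,\qquad\lambda>0 .$$
We claim that, for some $\lambda$,
$$Q_\lambda(z)(x-z)\notin\mathbb R_+c,\qquad\forall(x,z)\in E. \tag{5}$$
Otherwise, for each $\lambda$ there is $(x,z)\in E$ with $Q(Pz)(x-z)=\tau c$ and
$$\tau\ge\lambda\langle z-Pz,z-x\rangle\ge\lambda\|z-Pz\|^2 .$$
The numbers $\tau$ are bounded. Letting $\lambda\to\infty$ along a subsequence, we obtain $(x,z)\in E$ with $z\in K$ and $Q(z)(x-z)\in\mathbb R_+c$. This contradicts (4).

Fix $\lambda$ as in (5). Let $\kappa>0$ be the minimum over $E$ of the distance from $Q_\lambda(z)(x-z)$ to $\mathbb R_+c$. The non-surjective maps form an algebraic subset of $\mathbb B$ of codimension $n-m+1>\dim Z$. By general position, there is a continuous map $L:Z\to\mathbb B$ with surjective values and $\|L-Q_\lambda\circ f\|<\kappa/\varepsilon$ everywhere. Put
$$v:=L^{*}(LL^{*})^{-1}c,\qquad f':=f+\varepsilon\, v/\|v\| .$$
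If $f'(\zeta)=x\in M$, then $(x,f(\zeta))\in E$ and $L(\zeta)(x-f(\zeta))\in\mathbb R_+c$. This contradicts the definition of $\kappa$. So $f'$ misses $M$.

Now let $U\subset\mathbb R^n$ be open and $i\le n-m$. Every class in $H_i(U,U\setminus M)$ is carried by a map $f:(Z,Z_0)\to(U,U\setminus M)$ from a compact polyhedral pair with $\dim Z\le i$. For small $\varepsilon$, the linear homotopy from $f$ to $f'$ is a homotopy of pairs. Since $f'$ misses $M$, the class is zero. Proposition 2.1(iii) now gives (b). □

The next result is a converse. In it, $G(x):=\bigcup_{z\in K}Q(z)(x-z)$, and $DG$ is its contingent derivative, as in [20].

**Theorem 4.2** *Let $m\ge2$, and let $X$ be a nonempty compact subset of a closed ball $D\subset\mathbb R^{m-1}$. On $K:=D\times[-1,1]$ there is a $C^\infty$ operator $Q$ that satisfies $(\Omega)$ and has $M(Q)=X\times\{0\}$. Every Minty solution $\hat x$ also satisfies the sufficient condition $DG(\hat x,0)(0)\cap C=\{0\}$ of* [20, Theorem 4.5]*. If $X$ is a real algebraic set, then $Q$ can be taken polynomial.*

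*Proof* Choose a smooth function $g\ge0$ with zero set $X$, polynomial if $X$ is algebraic. Since $g$ is Lipschitz on $D$, we can rescale it so that $g\le\min\{1,\operatorname{dist}(\cdot,X)\}$ on $D$. Define
$$Q(u,h)(\xi,\eta):=\big(\xi,\ h(h^2-g(u)^2)\,\eta\big).$$

Let $\hat x=(a,0)$ with $a\in X$, and let $z=(u,h)\in K$. Then
$$Q(z)(\hat x-z)=\big(a-u,\ h^2(g(u)^2-h^2)\big),$$
and
$$h^2(g(u)^2-h^2)\le g(u)^4/4\le\|a-u\|/4 .$$
So $G(\hat x)$ lies in the closed cone $N:=\{(\xi,s)\mid s\le\|\xi\|/4\}$. By (1), $N\cap C=\{0\}$, and hence $\hat x\in M(Q)$. If $Q(z)(\hat x-z)=0$, then $u=a$ and $h^4=0$, so $z=\hat x$. By [20, (15)], $DG(\hat x,0)(0)$ is the contingent cone of $G(\hat x)$ at $0$. It therefore lies in $N$ and meets $C$ only at $0$.

It remains to exclude each point $x=(u,\eta)\in K\setminus(X\times\{0\})$. For $z=(u,h)$, we have
$$Q(z)(x-z)=h(h^2-g(u)^2)(\eta-h)\,c .$$
If $g(u)>0$, take $h=-g(u)/2$ when $\eta\ge0$, and $h=g(u)/2$ when $\eta<0$. If $g(u)=0$, then $\eta\neq0$, and we take $h=\eta/2$. In each case $z\in K$ and the coefficient of $c$ is positive. So $x\notin M(Q)$. □

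**Theorem 4.3** *Let $X$ be a nonempty compact metric space, and let $m\ge2$. Assume one of the following:*

(i) $m=2$;

(ii) *$m=3$, and $X$ is a polyhedron or is connected and locally connected;*

(iii) *$X$ is a polyhedron and $2m\ge3\dim X+5$.*

*Then $X$ is homeomorphic to the Minty solution set of a problem with $m$ criteria satisfying $(\Omega)$ if and only if $X$ embeds in $\mathbb R^{m-1}$.*

*Proof* Sufficiency is Theorem 4.2. Necessity follows from Theorem 4.1(a) and Proposition 2.2 with $k=m-1$. For a polyhedron in case (ii), apply Proposition 2.2(ii) to each of its finitely many components. □

**Corollary 4.1** *Consider Minty solution sets under $(\Omega)$, up to homeomorphism.*

(a) *A finite graph occurs with three criteria if and only if it is planar.*

(b) *For $d\ge1$, every $d$-dimensional compact metric space occurs with $2d+2$ criteria. The $d$-skeleton of the $(2d+2)$-simplex does not occur with fewer.*

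*Proof* Part (a) is a case of Theorem 4.3(ii). A $d$-dimensional compact metric space embeds in $\mathbb R^{2d+1}$ by the Menger–Nöbeling theorem, so Theorem 4.2 gives the first assertion of (b). By the van Kampen–Flores argument [9, Chap. 5], the deleted product of the skeleton has no odd map to $\mathbb S^{2d-1}$. Theorem 4.1(a) then forces $m-2\ge2d$. □

These restrictions need both the Minty form and $(\Omega)$, as the last example shows.

*Example 4.1* If $Q=0$, then $M(Q)=K$, whatever $m$ and $\dim K$ may be. So $(\Omega)$ cannot be dropped.

Next, let $K$ have more than one point, and let $X\subset K$ be any compact set. Choose a smooth $g\ge0$ with zero set $X$, and put
$$F(x,z)h:=\big(g(x)-\|x-z\|^2\big)\langle x-z,h\rangle\,c .$$
For $x\in X$, we have $F(x,z)(x-z)=-\|x-z\|^4c$. For $x\in K\setminus X$, we have $F(x,z)(x-z)\in\operatorname{int}C$ whenever $z\ne x$ is close to $x$. Thus $\operatorname{Sol}(F)=X$, and $\Omega(\hat x,0)=\{\hat x\}$ at every solution, even with one criterion.

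*Remark 4.1* Two points remain open. The construction in Theorem 3.2 uses $m>n$, and we have not determined which pairs are realizable with a fixed number $m\ge2$ of criteria. Outside the ranges of Theorem 4.3, we do not know whether $(\Omega)$ forces $M(Q)$ to embed in $\mathbb R^{m-1}$.
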